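\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\gen}{\varepsilon_{\rm gen}}
\newcommand{\G}{\mathcal{G}_\omega}

\title{Generalization error of gradient-trained neural networks and the Osgood condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regularity needed for the stochastic gradient method to generalize in arbitrary dimension when it is evaluated on its own training sample. For Lipschitz losses, possibly unbounded and nonconvex, whose gradient has modulus of continuity $\omega$, a vanishing bound in terms of the sample size $n$ and the training time exists if and only if $\int_0^1 du/\omega(u)=\infty$. In this case the shortest time to overfit is asymptotic to $\int_{1/n}^1 du/\omega(u)$, and for full batches we obtain upper and lower bounds that agree up to a logarithm and an arbitrarily small change of the training time. For two-layer networks with scalar output, the same condition characterizes when the training loss obeys the central limit theorem of an independent test sample. For wide ReLU networks with He initialization, the expected generalization error can be of order $n^{-1/2}$, against $O(n^{-1})$ for smooth activations.
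\end{abstract}

\section{Introduction}

Generalization bounds that can be computed before training are usually derived from the stability of the Stochastic Gradient Method (SGM), see \cite{HRS}, and \cite{RK,LJY} for two-layer networks. For nonconvex losses this approach relies on Lipschitz gradients, or on a related lower bound on curvature. Nguwi and Privault \cite{NP} only assume that the activation and loss of a two-layer network are ${\cal C}^1$ and Lipschitz. They obtain the rate $n^{-1/2}$ for a test sample independent of the training data, and the rate $n^{-1/(d_{\rm in}+d_{\rm out})}$ otherwise, where $d_{\rm in}$, $d_{\rm out}$ are the input and output dimensions.

\medskip

Our goal is to find the exact regularity under which independence can be dropped, either without a dependence on the dimension, or at no cost to first order. Both questions turn out to have the same answer.

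\medskip

Let $Z_1,\ldots,Z_n$ be i.i.d.\ with law $\rho$, let $\ell(\theta,z)$ be a loss which is $1$-Lipschitz in the parameter $\theta$, and set
$$
\mathcal L(\theta):=\int \ell(\theta,z)\rho(dz),
\qquad
\gen(\theta):=\mathcal L(\theta)-\frac1n\sum_{i=1}^n\ell(\theta,Z_i).
$$
Let $\theta(T)$ be the output of the SGM run on this same sample, with batch size $k$ and learning rates whose sum, the training time, is $\tau$. We measure regularity by a modulus of continuity $\omega$ of $\nabla_\theta\ell$, and write $\G(n,k,\tau)$ for the worst value of $|\E[\gen(\theta(T))]|$ over all dimensions, losses, distributions and schedules.

\medskip

For $\omega(u)=u$, the argument of \cite{HRS} gives $\G=O(e^\tau/n)$. H\"older and discontinuous gradients have been treated under convexity in \cite{LY,BFGT}, and homogeneous networks in \cite{Ma}. The nonconvex lower bounds of \cite{Zhang} concern stability rather than the generalization error. The overfitting examples of \cite{AKL,SSK} are convex, and their effect disappears at fixed $\tau$ as the learning rate tends to zero and $n\to\infty$. For two-layer networks with scalar output, complexity estimates give the rate $n^{-1/2}$ up to logarithms \cite{DG,LX}. They do not separate overfitting from sampling noise, and uniform convergence can fail when $d_{\rm out}$ is unbounded \cite{MS}.

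\medskip

We show that the threshold is Osgood's uniqueness condition \cite{Osgood} for differential equations,
\begin{equation}\label{osgood}
\int_0^1\frac{du}{\omega(u)}=\infty .
\end{equation}
If \eqref{osgood} fails, as it does for every H\"older exponent below one, then $\G(n,k,\tau)$ stays bounded away from zero, however small $\tau>0$ is. If \eqref{osgood} holds, then $\G$ tends to zero up to time $(1-\delta)I_n$ and is bounded away from zero at time $(1+\delta)I_n$, for every $\delta\in(0,1)$ and every batch size, where
\begin{equation}\label{In}
I_n:=\int_{1/n}^1\frac{du}{\omega(u)} .
\end{equation}
This is Corollary~\ref{main}. The lower bounds are realized by two-layer networks with He initialization and large output dimension.

\medskip

These statements follow from the quantitative bounds of Propositions~\ref{upper} and \ref{lower}. For Lipschitz gradients, they show that the exponential growth rate in $e^\tau/n$ is attained by the generalization error itself. For rougher gradients, replacing one sample at a time does not give the right rate. For example, if $\omega(u)=u\log(e/u)$ and $\alpha:=e^{-\tau}$, that method gives $n^{-\alpha+o(1)}$, whereas
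$$
\G(n,n,\tau)=n^{-\min(2\alpha,(1+\alpha)/2)+o(1)} .
$$

In Proposition~\ref{clt} we consider two-layer networks with scalar output. Under \eqref{osgood} and as $k\to\infty$, the generalization error equals that of a network independent of the sample, up to $o(n^{-1/2})$. This yields a normal approximation with a priori constants. Proposition~\ref{relu} shows that the conclusion fails for every modulus violating \eqref{osgood}. It also fails for wide ReLU networks with He initialization and absolute or Huber loss. Hence the $O(n^{-1})$ rates known for smooth two-layer models, see e.g.\ \cite{RK,ACS}, have no general analogue for the ReLU.

\medskip

Several ideas come from earlier work. The comparison in Proposition~\ref{moment} is Bihari's \cite{Bihari}. Dyadic blocks of samples appear in the stability analysis of \cite{BKZ}, and localization around the population trajectory in \cite{ALS}. Storing the sample in the iterate is a device of \cite{AKMSS,SSK}, and our tensor product feature map is that of \cite{SS}. The selection of one solution of a non-unique equation by small noise was studied in \cite{BB}. Central limit theorems for cross-validation under stability assumptions are given in \cite{Bayle}. To our knowledge, the threshold \eqref{osgood}, the time \eqref{In} and the matching rates are new.

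\medskip

Section~\ref{s2} sets up the dynamics, and Section~\ref{s3} compares coupled trajectories. Upper and lower bounds are proved in Sections~\ref{s4} and \ref{s5}. The normal approximation and its converse occupy Sections~\ref{s6} and \ref{s7}.

\section{Preliminaries and notation}\label{s2}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_q:=(\E|X|^q)^{1/q}$.

\subsubsection*{Moduli of continuity}

A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(1)=1$. A map $F$ has modulus $\omega$ if $|F(u)-F(u')|\le\omega(|u-u'|)$ for all $u,u'$. By concavity, $\omega$ is subadditive, $\omega(u)/u$ is nonincreasing, and
\begin{equation}\label{m1}
\omega(u)\ge\omega(R)\min(1,u/R),\qquad R>0 .
\end{equation}
In particular $\omega(u)\ge\min(1,u)$. For a random variable $X\ge0$ and $q\ge1$,
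\begin{equation}\label{m2}
\|\omega(X)\|_q\le\omega(\|X\|_q),
\end{equation}
as is seen by bounding $\omega$ by a tangent line at $\|X\|_q$, whose coefficients are nonnegative. For $\epsilon>0$ let $r(\cdot,\epsilon)$ solve $\dot r=\omega(r)+\epsilon$, $r(0)=0$, that is,
$$
\int_0^{r(\tau,\epsilon)}\frac{du}{\omega(u)+\epsilon}=\tau .
$$
The function $r$ is nondecreasing in both variables. Since $\omega(cu)\ge c\,\omega(u)$ for $0<c\le1$,
\begin{equation}\label{m3}
r(\tau,c\epsilon)\ge c\,r(\tau,\epsilon),\qquad 0<c\le1 .
\end{equation}
For each $\tau>0$, we have $\lim_{\epsilon\to0}r(\tau,\epsilon)=0$ if and only if \eqref{osgood} holds.

\subsubsection*{SGM dynamics}

Let $\mathcal B_t\subset\{1,\ldots,n\}$ be batches of size $k$, chosen independently of the data and with arbitrary dependence on one another. This includes independent sampling, random reshuffling and, for $k=n$, gradient descent. Given a deterministic $\theta(0)\in\real^D$, let
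\begin{equation}\label{sgm}
\theta(t+1)=(1-\lambda\eta_t)\theta(t)-\frac{\eta_t}{k}\sum_{i\in\mathcal B_t}\nabla\ell(\theta(t),Z_i),\qquad 0\le t<T,
\end{equation}
where $\lambda\ge0$, $\eta_t>0$ and $\lambda\eta_t\le1$. We set $\tau:=\sum_{t<T}\eta_t$ and $\bar\eta:=\max_t\eta_t$. An independent random initialization is handled by conditioning.

\begin{assumption}\label{A1}
The loss is $\rho$-integrable in $z$ and ${\cal C}^1$ in $\theta$. For every $z$, the gradient $\nabla\ell(\cdot,z)$ is bounded by $1$ and has modulus $\omega$.
\end{assumption}

We let $\G(n,k,\tau)$ be the supremum of $|\E[\gen(\theta(T))]|$ over all $D$, $\rho$, $\ell$ satisfying Assumption~\ref{A1}, and all dynamics \eqref{sgm} with training time at most $\tau$.

\subsubsection*{Two-layer networks}

As in \cite{NP}, let $f(x)=W^\top\sigma(V^\top x)$ with $V\in\real^{d_{\rm in}\times d}$ and $W\in\real^{d\times d_{\rm out}}$, and let $\ell(\theta,(x,y))=l(f(x),y)$. Either $W$ is frozen and $\theta=V$, or both layers are trained and $\theta=(V,W)$. He initialization gives $V(0)$ independent $\mathcal N(0,2/d)$ entries.

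\begin{assumption}\label{A2}
For some $B\ge1$,
\begin{itemize}
\item $|x|\le1$ and $|y|\le B$ on the support of $\rho$,
\item $\sigma$ and $l(\cdot,y)$ are ${\cal C}^1$ and $1$-Lipschitz, with $\sigma(0)=0$ and $l(y,y)=0$,
\item $\sigma'$ and $\nabla l(\cdot,y)$ have modulus $B\omega$,
\item $\|V(0)\|_{\rm op}\le B$ and $\|W(0)\|_{\rm op}\le B$.
\end{itemize}
\end{assumption}

The gradients
$$
\nabla_V\ell=x\big({\rm Diag}(\sigma'(V^\top x))W\nabla l\big)^\top,\qquad
\nabla_W\ell=\sigma(V^\top x)(\nabla l)^\top
$$
have norms at most $\|W\|_{\rm op}$ and $\|V\|_{\rm op}$. As in \cite[Proposition~3.1]{NP}, the iterates therefore stay in the convex set $\{\|V\|_{\rm op}+\|W\|_{\rm op}\le2Be^\tau\}$, and so do the modified iterates of Section~\ref{s3}. On this set every factor above is bounded and has modulus a multiple of $\omega$. Thus $\ell/C$ satisfies Assumption~\ref{A1} there, for some $C=C(B,\tau)$. Sections~\ref{s3} and \ref{s4} use the assumption only on such a set. Their bounds thus apply to $\ell/C$, with training time $C\tau$, uniformly in $d_{\rm in}$, $d$ and $d_{\rm out}$.

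\section{Moment bounds for coupled trajectories}\label{s3}

Let $\theta^{(m)}(t)$ be defined by \eqref{sgm} with the same batches, after replacing $\ell(\cdot,Z_i)$ by $\mathcal L$ for $1\le i\le m$. We abbreviate $\theta^{(m)}:=\theta^{(m)}(T)$. Then $\theta^{(0)}=\theta(T)$, while $\theta^{(n)}$ is the deterministic output of gradient descent on $\mathcal L$. The trajectory $\theta^{(m)}(\cdot)$ is measurable for the $\sigma$-algebra $\mathcal F_m$ generated by the batches and $(Z_i)_{i>m}$. Set
$$
\bar\ell(\theta,z):=\mathcal L(\theta)-\ell(\theta,z),\qquad
R_m:=r\bigg(\tau,\sqrt{\frac{m}{nk}}\bigg).
$$
Relabeling the data and the batches by an independent uniform permutation does not change $\gen(\theta(T))$. We therefore assume that the law of $(\mathcal B_t)_t$ is invariant under permutations of the indices.

\begin{prop}\label{moment}
Under Assumption~\ref{A1},
\begin{enumerate}[a)]
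\item $\|\theta^{(m)}-\theta^{(m')}\|_2\le R_{m'-m}$ for $0\le m<m'\le n$,
\item $\|\theta^{(0)}-\theta^{(1)}\|_1\le r(\tau,1/n)$.
\end{enumerate}
\end{prop}

\begin{Proof}
Let $\delta_t:=|\theta^{(m)}(t)-\theta^{(m')}(t)|$. Since $\nabla\mathcal L$ also has modulus $\omega$,
$$
\delta_{t+1}\le\delta_t+\eta_t\omega(\delta_t)+\eta_t|e_t|,\qquad
e_t:=\frac1k\sum_{i\in\mathcal B_t,\ m<i\le m'}\nabla\bar\ell\big(\theta^{(m')}(t),Z_i\big).
$$
Given $\mathcal F_{m'}$, the summands are independent and centered, with second moment at most $1$. Each index lies in $\mathcal B_t$ with probability $k/n$. Hence $\|e_t\|_2^2\le(m'-m)/(nk)$, and $\|e_t\|_1\le1/n$ when $m'-m=1$.

If $\|e_t\|_q\le\epsilon$ for all $t$, then \eqref{m2} gives
$$
\|\delta_{t+1}\|_q\le\|\delta_t\|_q+\eta_t\big(\omega(\|\delta_t\|_q)+\epsilon\big).
$$
As $r(s+\eta,\epsilon)\ge r(s,\epsilon)+\eta(\omega(r(s,\epsilon))+\epsilon)$, induction yields $\|\delta_T\|_q\le r(\tau,\epsilon)$. Take $q=2$ and $q=1$.
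\end{Proof}

\section{Upper bounds}\label{s4}

Part $(a)$ below is the stability bound of \cite{HRS} for a general modulus. Part $(b)$ uses cancellations within blocks of every size.

\begin{prop}\label{upper}
Under Assumption~\ref{A1},
\begin{enumerate}[a)]
\item $|\E[\gen(\theta(T))]|\le2r(\tau,1/n)$,
\item $\displaystyle|\E[\gen(\theta(T))]|\le\frac{R_n}{\sqrt n}+3\sum_{m\in\{1,2,4,\ldots\},\ m\le n}\frac{R_m\,\omega(R_m)}{\sqrt m}$,
\item $\E|\gen(\theta(T))|\le2R_m+s/\sqrt m$ for $1\le m\le n$, provided that ${\rm Var}\,\ell(\theta,Z_1)\le s^2$ at every possible value $\theta$ of $\theta^{(m)}$.
\end{enumerate}
\end{prop}

\begin{Proof}
Write $\theta:=\theta(T)$. By exchangeability, and since $\theta^{(1)}$ is independent of $Z_1$,
\begin{equation}\label{loo}
\E[\gen(\theta)]=\E\big[\bar\ell(\theta,Z_1)-\bar\ell(\theta^{(1)},Z_1)\big].
\end{equation}

\noindent $a)$ The function $\bar\ell(\cdot,z)$ is $2$-Lipschitz, so this follows from Proposition~\ref{moment}-$(b)$.

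\smallskip
\noindent $b)$ Let $A_m:=\E\langle\nabla\bar\ell(\theta^{(m)},Z_1),\theta\rangle$. The gradient of $\bar\ell$ has modulus $2\omega$, and $\E\langle\nabla\bar\ell(\theta^{(1)},Z_1),\theta^{(1)}\rangle=0$. A Taylor expansion in \eqref{loo}, the Cauchy--Schwarz inequality and \eqref{m2} give
$$
|\E[\gen(\theta)]-A_1|\le2R_1\omega(R_1).
$$
For $m<m'\le\min(2m,n)$, set
$$
U:=\frac1m\sum_{i=1}^m\big(\nabla\bar\ell(\theta^{(m)},Z_i)-\nabla\bar\ell(\theta^{(m')},Z_i)\big).
$$
Permuting the first $m$ indices in both the data and the batches leaves $\theta$, $\theta^{(m)}$ and $\theta^{(m')}$ unchanged. Hence $A_m-A_{m'}=\E\langle U,\theta\rangle$. Given $\mathcal F_m$, the terms of $U$ are independent and centered, with second moment at most $\omega(|\theta^{(m)}-\theta^{(m')}|)^2$. By Proposition~\ref{moment}-$(a)$ and \eqref{m2},
$$
|A_m-A_{m'}|=\big|\E\langle U,\theta-\theta^{(m)}\rangle\big|\le\frac{\omega(R_m)}{\sqrt m}R_m .
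$$
The same argument with $U=n^{-1}\sum_{i\le n}\nabla\bar\ell(\theta^{(n)},Z_i)$ gives $|A_n|\le R_n/\sqrt n$. We conclude by summing over $m=1,2,4,\ldots$, with $m'=\min(2m,n)$.

\smallskip
\noindent $c)$ The mean of $\bar\ell(\theta,Z_i)$ over all indices is the average of its means over subsets of size $m$. By exchangeability, $\E|\gen(\theta)|\le\E|m^{-1}\sum_{i\le m}\bar\ell(\theta,Z_i)|$. Replacing $\theta$ by $\theta^{(m)}$ costs at most $2R_m$, and makes the terms independent and centered given $\mathcal F_m$.
\end{Proof}

Taking $m=\lfloor\sqrt n\rfloor$ in $(c)$ shows that, under Assumption~\ref{A2} and \eqref{osgood}, the mean absolute error studied in \cite{NP} tends to zero uniformly in $d_{\rm in}$, $d$, $d_{\rm out}$ and $k$.

\section{Lower bounds}\label{s5}

Fix $\kappa\in(0,1/4)$ and $\tau>\kappa$, and let $\tau_\kappa:=(1-4\kappa)(\tau-\kappa)$. We first construct a potential which amplifies a small signal at the largest rate allowed by $\omega$.

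\begin{lemma}\label{amp}
Let $c_1,\epsilon\in(0,1]$ and $y_*:=c_1\epsilon$. On any Euclidean space define
$$
G(u):=\frac12\int_0^{|u|}\omega_0(2y)dy,\qquad
\omega_0(y):=\min\big(\omega(y),\,1,\,y\,\omega(y_*)/y_*\big).
$$
\begin{enumerate}[a)]
\item The map $\nabla G$ is Lipschitz, bounded by $1/2$, and has modulus $\omega$.
\item Suppose that $\bar\eta\le\kappa y_*/\omega(y_*)$, $\sum_{t<t_1}\eta_t\le\kappa$, $y_{t_1}\ge y_*$, and
$$
y_{t+1}\ge y_t+(1-2\kappa)\eta_t\omega_0(y_t),\qquad t_1\le t<T .
$$
Then $y_T\ge\kappa c_1\min(1,r(\tau_\kappa,\epsilon))$.
\end{enumerate}
\end{lemma}

\begin{Proof}
$a)$ We have $\nabla G(u)=\omega_0(2|u|)u/(2|u|)$. Let $|u|=a$, $|u'|=b$, and let $2\mu-1$ be the cosine of their angle. Then $|u-u'|^2=\mu(a-b)^2+(1-\mu)(a+b)^2$. The same identity holds for the gradients, with $\omega_0(2a)/2$ and $\omega_0(2b)/2$ in place of $a$ and $b$. Since $\omega_0$ is concave and subadditive,
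$$
|\nabla G(u)-\nabla G(u')|^2\le\mu\,\omega_0(|a-b|)^2+(1-\mu)\omega_0(a+b)^2\le\omega_0(|u-u'|)^2,
$$
where the last step is \eqref{m2} for $\omega_0$.

\smallskip
\noindent $b)$ By monotonicity we may assume $y_{t_1}=y_*$ and equality in the recursion. We may also assume $y_T<1$, so that $\omega_0(y_t)=\omega(y_t)$. The condition on $\bar\eta$ gives $y_{t+1}\le(1+\kappa)y_t$. Since $y_*\le\omega(y_t)$, we get $\omega(u)+\kappa y_*\le(1+2\kappa)\omega(y_t)$ on $[y_t,y_{t+1}]$. Therefore
$$
\int_0^{y_T}\frac{du}{\omega(u)+\kappa y_*}\ge\frac{1-2\kappa}{1+2\kappa}(\tau-\kappa)\ge\tau_\kappa .
$$
Thus $y_T\ge r(\tau_\kappa,\kappa c_1\epsilon)$, and \eqref{m3} applies.
\end{Proof}

The next result shows that each term of Proposition~\ref{upper}-$(b)$ is needed when $k=n$. Let
$$
r_m:=\min\big(1,r(\tau_\kappa,\sqrt m/n)\big).
$$

\begin{prop}\label{lower}
There is $c>0$, depending only on $\kappa$, such that each of the following bounds holds for some pair $(\rho,\ell)$ satisfying Assumption~\ref{A1}, with $\lambda=0$ and $\theta(0)=0$:
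\begin{enumerate}[a)]
\item $\E[\gen(\theta(T))]\ge c\,r_n/\sqrt n$,
\item $\E[\gen(\theta(T))]\ge c\,r_m\omega(r_m)/\sqrt m$, for any given $m\in\{1,\ldots,n\}$.
\end{enumerate}
For $k=n$, the bounds hold for all learning rates with sum $\tau$ and $\bar\eta\le c/(n\omega(1/n))$. For any $k$ and independent uniform batches, they hold when $\bar\eta$ is small enough.
\end{prop}

\begin{Proof}
Let first $k=n$. We use Lemma~\ref{amp} with $\epsilon\ge1/n$ and with $c_1$ depending only on $\kappa$. Then $y_*/\omega(y_*)\ge c_1/(n\omega(1/n))$, so its condition on $\bar\eta$ holds for small $c$. Note also that $\bar\eta\le c$.

\smallskip
\noindent $a)$ Take $\epsilon=n^{-1/2}$ and $c_1=\kappa/4$. Let $z$ be a uniform sign and $\ell(\theta,z):=-G(\theta)-z\theta/2$, $\theta\in\real$. The iterates have the sign of the sample mean $\bar z$, and $y_t:=2|\theta(t)|$ satisfies
$$
y_{t+1}=y_t+\eta_t(\omega_0(y_t)+|\bar z|),\qquad \gen(\theta(T))=|\bar z|y_T/4\ge0 .
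$$
By the Paley--Zygmund inequality, $|\bar z|\ge\epsilon/2$ with probability at least $3/16$. On this event $y_t\ge y_*$ once a time $\kappa/2$ has elapsed, and Lemma~\ref{amp}-$(b)$ gives the claim.

\smallskip
\noindent $b)$ The dynamics will record the sample, copy it into a vector of length of order $\epsilon:=\sqrt m/n$, and then amplify this vector.

\smallskip
\noindent{\em Construction.} Let $z=(i,\xi)$ be uniform on $\{1,\ldots,n\}\times\{-1,1\}$, and let $\theta=(s,x,u)\in\real\times\real^n\times(\real^2)^{\otimes n}$. Define the unit vector
$$
\Psi(x):=\bigotimes_{i=1}^n(\cos x_i,\sin x_i).
$$
Differentiating $\langle\Psi(x),\Psi(x')\rangle=\prod_i\cos(x_i-x_i')$ gives $|D\Psi[v]|=|v|$ and $|D^2\Psi[v,v]|\le\sqrt3|v|^2$. Let $P_i$ be the symmetric isometry that swaps the two coordinates of the $i$-th factor, so that $\langle\Psi(x),P_i\Psi(x)\rangle=\sin2x_i$. The functions
$$
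H(x,u):=\frac{\langle\Psi(x),u\rangle}{\sqrt{1+|u|^2}},\qquad
Q_i(u):=\frac{\langle u,P_iu\rangle}{1+|u|^2}
$$
and their first two derivatives are bounded by absolute constants. Fix a smooth compactly supported function $\iota$ with $\iota(y)=y$ on $[-1,1]$.

Let $h:=\kappa/100$, and choose smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ as follows. The function $\chi_1$ vanishes outside $(0,3h)$ and equals $1$ on $[h,2h]$. We set $\chi_2:=\chi_1(\cdot-3h)$. The function $\chi_3$ vanishes on $(-\infty,6h]$ and equals $1$ on $[7h,\infty)$. For $a>0$ put $c_1:=ah/2$ and $R:=\kappa c_1r_m$, and define
\begin{align*}
-\ell(\theta,(i,\xi)):={}&(1-\kappa)G(u)+\frac s4\\
&+a\Big[\chi_1(s)\xi\iota(x_i)+\chi_2(s)\epsilon^2H\Big(\frac x\epsilon,\frac u\epsilon\Big)+\chi_3(s)\xi R\omega(R)Q_i\Big(\frac uR\Big)\Big].
\end{align*}
The three terms in the bracket have gradients $O(\omega(\varrho))$ and Hessians $O(\omega(\varrho)/\varrho)$, for $\varrho=1,\epsilon,R$ respectively, with constants depending only on $\kappa$ as long as $a\le1$. By \eqref{m1}, the gradient of the bracket is bounded by some $C_\kappa\ge4$ and has modulus $C_\kappa\omega$. Take $a:=\kappa/(2C_\kappa)$. Then Assumption~\ref{A1} holds, and each step increases $s$ by between $\eta_t/8$ and $3\eta_t/8$.

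We assume $\bar\eta\le h$. The steps starting in either $[h,2h]$ or $[4h,5h]$ then have total duration at least $h$. Those starting below $3h$ last at most $25h$, and those starting below $7h$ last at most $57h<\kappa$. Let $S_i$ be the sum of the signs $\xi$ over the sample points with index $i$.

\smallskip
\noindent{\em Recording.} While $s<3h$ we have $u=0$, and $x$ increases by $a\eta_t\chi_1(s)S/n$. At the end of this phase $x=x^*:=\nu S/n$, with $ah\le\nu\le25ah$.

\smallskip
\noindent{\em Copying.} For $\varrho\ge0$ we have
$$
\nabla_xH(x,\varrho\Psi(x))=0,\qquad \nabla_uH(x,\varrho\Psi(x))=(1+\varrho^2)^{-3/2}\Psi(x).
$$
Hence, while $3h\le s<6h$, we have $x=x^*$, and $u$ is a nonnegative multiple of $\Psi(x^*/\epsilon)$. Its norm is nondecreasing, and grows by at least $a\eta_t\chi_2(s)\epsilon/3$ whenever $|u|\le\epsilon$. At the end of this phase $2|u|\ge c_1\epsilon=y_*$.

\smallskip
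\noindent{\em Amplification.} Let $P:=n^{-1}\sum_iS_iP_i$ and $Q:=n^{-1}\sum_iS_iQ_i$, so that $\|P\|_{\rm op}\le1$ and $|Q|\le1$. For $s\ge6h$, with $y:=2|u|$, one step multiplies $u$ by the matrix
$$
M=1+(1-\kappa)\eta_t\frac{\omega_0(y)}y+b\big(P-Q(u/R)\big),\qquad
b:=\frac{2a\eta_t\chi_3(s)\omega(R)}{R(1+|u/R|^2)} .
$$
For $y\ge y_*$, \eqref{m1} gives $by\le2a\eta_t\omega(R)\min(1,y/R)\le2a\eta_t\omega_0(y)$. As $4a\le\kappa$, all eigenvalues of $M$ are at least $1+(1-2\kappa)\eta_t\omega_0(y)/y$. Lemma~\ref{amp}-$(b)$ now gives $2|u(T)|\ge R$.

Moreover, $M$ is a positive nondecreasing function of $P$. Multiplication by $M$ reweights the spectral measure of $P$ at $u$ by a nondecreasing function, so it cannot decrease $q(u):=\langle u,Pu\rangle/|u|^2$. Let $\phi:=2\nu/\sqrt m$ and $\phi_0:=2ah/\sqrt m$, so that $\phi_0\le\phi\le25\phi_0$. Then
$$
q(u(T))\ge\frac1n\sum_iS_i\sin(\phi S_i)\ge\frac1n\sum_i\Big(\phi_0S_i^2-\frac{(25\phi_0)^3}6S_i^4\Big).
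$$
At time $T$ we have $\chi_1(s)=0$ and $\chi_3(s)=1$. Since $\xi$ is centered,
$$
\gen(\theta(T))=aR\omega(R)\,\frac{|u(T)|^2}{R^2+|u(T)|^2}\,q(u(T)),
$$
where the fraction lies in $[1/5,1]$. Using $\E S_i^2=1$, $\E S_i^4\le4$ and $\phi_0\le10^{-3}$, we get
$$
\E[\gen(\theta(T))]\ge aR\omega(R)\Big(\frac{\phi_0}5-\frac23(25\phi_0)^3\Big)\ge\frac{a\phi_0}{10}R\omega(R).
$$
Together with \eqref{m1}, this proves $(b)$.

\smallskip
\noindent{\em Other batch sizes.} Neither loss depends on the learning rates, and both have a $\Lambda$-Lipschitz gradient for some finite $\Lambda$. With independent uniform batches, the distance $\delta_t$ to the full-batch iterate satisfies $\E\delta_{t+1}^2\le(1+\Lambda\eta_t)^2\E\delta_t^2+\eta_t^2$. Thus $\E\delta_T^2\le e^{2\Lambda\tau}\tau\bar\eta$. As $\gen$ is $2$-Lipschitz, the bounds persist for small $\bar\eta$ after halving $c$.
\end{Proof}

\begin{remark}
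{\rm Both examples are two-layer networks. Take $d_{\rm in}=1$, the constant input $1$, $\sigma(u)=u$, $d_{\rm out}=D$, and a frozen $W$ with orthonormal columns. Encode each $z$ by a distinct label $y_z$ in the unit ball, and set $l(f,y_z):=\ell(f,z)-\ell(y_z,z)$. The output $f=W^\top V^\top$ then follows \eqref{sgm}, and the subtracted term does not affect $\E[\gen]$. Under He initialization $f$ starts from $\mathcal N(0,(2/d)I)$. For fixed learning rates, the expected error is a bounded continuous function of the starting point, so the lower bounds hold with $c/2$ for large $d$. In part $(b)$ the output dimension is exponential in $n$, and we have not tried to reduce it.}
\end{remark}

\begin{corollary}\label{main}
\begin{enumerate}[a)]
\item If \eqref{osgood} fails, then $\inf_{n,k}\G(n,k,\tau)>0$ for every $\tau>0$.
\item If \eqref{osgood} holds, then $I_n\to\infty$, and for all $\delta\in(0,1)$ and all batch sizes $k=k(n)$,
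$$
\lim_{n\to\infty}\G(n,k,(1-\delta)I_n)=0,\qquad
\liminf_{n\to\infty}\G(n,k,(1+\delta)I_n)>0 .
$$
\item If $\omega(u)=u$, then for some $c>0$ depending only on $\kappa$,
$$
c\min\Big(1,\frac{e^{\tau_\kappa}-1}n\Big)\le\G(n,k,\tau)\le2\,\frac{e^\tau-1}n .
$$
\item If $\omega(u)=u\log(e/u)$ on $[0,1]$, then for fixed $\tau>0$ and $\alpha=e^{-\tau}$,
$$
\G(n,n,\tau)=n^{-\min(2\alpha,(1+\alpha)/2)+o(1)} .
$$
\end{enumerate}
\end{corollary}

\begin{Proof}
$a)$ Choose $\kappa<\min(\tau,1/4)$. Then $r_1$ is bounded below uniformly in $n$, and Proposition~\ref{lower}-$(b)$ applies with $m=1$.

\smallskip
\noindent $b)$ Fix $\gamma\in(0,1)$. We have $\omega(u)\ge u$ on $[0,1]$, so $1/n\le\delta\omega(u)$ on $[1/(\delta n),\gamma]$. For large $n$,
$$
\int_0^\gamma\frac{du}{\omega(u)+1/n}\ge\frac{I_n+\log(\delta\gamma)}{1+\delta}>(1-\delta)I_n .
$$
Hence $r((1-\delta)I_n,1/n)<\gamma$, and Proposition~\ref{upper}-$(a)$ gives the first limit. On the other hand, $\int_0^1du/(\omega(u)+1/n)\le1+I_n$. For $\tau=(1+\delta)I_n$ and $\kappa$ small in terms of $\delta$, we thus have $r_1=1$ for large $n$, which gives the second limit.

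\smallskip
\noindent $c)$ Here $r(\tau,\epsilon)=(e^\tau-1)\epsilon$, and the upper bound is Proposition~\ref{upper}-$(a)$. Let $A:=e^{\tau_\kappa}-1$. If $A\le\sqrt n$, use Proposition~\ref{lower}-$(a)$. Otherwise use part $(b)$ with $m=\lceil n^2/A^2\rceil$, for which $r_m=1$.

\smallskip
\noindent $d)$ For $\gamma\in(0,1)$, the integral $\int_0^{\epsilon^\gamma}du/(\omega(u)+\epsilon)$ tends to $\log(1/\gamma)$ as $\epsilon\to0$. Hence $r(\tau,\epsilon)=\epsilon^{\alpha+o(1)}$. In Proposition~\ref{upper}-$(b)$, the first term is $n^{-(1+\alpha)/2+o(1)}$ and the term of index $m$ is $m^{\alpha-1/2}n^{-2\alpha+o(1)}$. The largest exponent comes from the first term or from $m=1$. Proposition~\ref{lower} gives these two terms with $\tau_\kappa$ in place of $\tau$, and we let $\kappa\to0$.
\end{Proof}

\section{Normal approximation}\label{s6}

Let $\mathcal W_1$ be the Wasserstein distance, and let $\xi_i$ be independent uniform signs. We use two classical results. The contraction inequality \cite[Theorem~4.12]{LT} states that for bounded $A\subset\real^n$, $q\ge1$ and $1$-Lipschitz functions $\varphi_i$ vanishing at $0$,
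$$
\Big\|\sup_{a\in A}\Big|\sum_i\xi_i\varphi_i(a_i)\Big|\Big\|_q\le2\Big\|\sup_{a\in A}\Big|\sum_i\xi_ia_i\Big|\Big\|_q .
$$
The mean central limit theorem \cite{Goldstein} states that for centered i.i.d.\ variables $U_i$ with variance $s^2>0$, the distance $\mathcal W_1$ between $n^{-1/2}\sum_{i\le n}U_i$ and $\mathcal N(0,s^2)$ is at most $\E|U_1|^3/(s^2\sqrt n)$.

\begin{prop}\label{clt}
Let Assumption~\ref{A2} hold with $d_{\rm out}=1$. Let $\theta^*:=\theta^{(n)}$ be the output of gradient descent on $\mathcal L$, and $s^2:={\rm Var}\,\ell(\theta^*,Z_1)$. Then
\begin{enumerate}[a)]
\item $\sqrt n\,\E|\gen(\theta(T))-\gen(\theta^*)|\le C\,r(C,k^{-1/2})$,
\item $\mathcal W_1\big(\sqrt n\,\gen(\theta(T)),\mathcal N(0,s^2)\big)\le C\,r(C,k^{-1/2})$.
\end{enumerate}
The constant $C\ge1$ depends only on $B$ and $\tau$ if $W$ is frozen, and also on $|V(0)|$ if both layers are trained. Under \eqref{osgood}, both bounds tend to zero as $k\to\infty$, and in particular $\E[\gen(\theta(T))]=o(n^{-1/2})$.
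\end{prop}

\begin{Proof}
$a)$ Let $v_j$ and $w_j$ be the weights of neuron $j$. Set $b_j:=|w_j|$ in the frozen case, and $b_j:=e^\tau(|v_j(0)|+|w_j(0)|)$ otherwise. Since $|\nabla_{v_j}\ell|\le|w_j|$ and $|\partial_{w_j}\ell|\le|v_j|$, we have $|w_j(T)|\le b_j$, and $\sum_jb_j^2\le C$. Neurons with $b_j=0$ can be discarded. Let
$$
\Theta_\delta:=\{\theta:\ |\theta-\theta^*|\le\delta,\ |w_j|\le b_j\text{ for all }j\},\qquad
\Delta(\delta):=\sqrt n\sup_{\theta\in\Theta_\delta}|\gen(\theta)-\gen(\theta^*)| .
$$
We claim that
\begin{equation}\label{local}
\|\Delta(\delta)\|_4\le C\delta,\qquad\delta>0 .
\end{equation}
For $\theta\in\Theta_\delta$, the difference of the two network outputs is
\begin{equation}\label{split}
(W-W^*)^\top\sigma(V^{*\top}x)+\sum_jw_j\big(\sigma(v_j\cdot x)-\sigma(v_j^*\cdot x)\big),
\end{equation}
which is bounded by $C\delta$. The bounded differences inequality gives $\|\Delta(\delta)-\E\Delta(\delta)\|_4\le C\delta$. By symmetrization and contraction, it remains to bound by $C\delta$ the expected supremum of the sum of \eqref{split} over the inputs $X_i$, with weights $\xi_i/\sqrt n$. The first term of \eqref{split} contributes at most $\delta\|V^*\|_{\rm op}$. For the second, let
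$$
M_j(\varrho):=\sup_{|v-v_j^*|\le\varrho}\Big|\frac1{\sqrt n}\sum_i\xi_i\big(\sigma(v\cdot X_i)-\sigma(v_j^*\cdot X_i)\big)\Big| .
$$
Contraction gives $\|M_j(\varrho)\|_4\le3\varrho$. With $\varrho_j:=b_j\delta$, we have
$$
N_j:=\sup_{\varrho\ge0}\Big(M_j(\varrho)-\frac{\varrho^2}{\varrho_j}\Big)\le M_j(\varrho_j)+\sum_{i\ge1}\big(M_j(2^i\varrho_j)-4^{i-1}\varrho_j\big)_+ .
$$
The inequality $(M-a)_+\le M^4/a^3$ yields $\E N_j\le C\varrho_j$. On $\Theta_\delta$,
$$
\sum_jb_jM_j(|v_j-v_j^*|)\le\sum_jb_jN_j+\delta ,
$$
and the right-hand side has mean at most $C\delta$. This proves \eqref{local}.

By Proposition~\ref{moment}-$(a)$, $\|\theta(T)-\theta^*\|_2\le\delta_0:=r(C,k^{-1/2})$. The H\"older and Chebyshev inequalities bound the left-hand side of $(a)$ by
$$
\E\Delta(\delta_0)+\sum_{i\ge1}\|\Delta(2^i\delta_0)\|_4\,\mathbb P\big(|\theta(T)-\theta^*|>2^{i-1}\delta_0\big)^{3/4}\le C\delta_0\sum_{i\ge0}2^{-i/2}.
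$$

\noindent $b)$ The variables $\bar\ell(\theta^*,Z_i)$ are centered, i.i.d.\ and bounded by $C$. Hence $\sqrt n\,\gen(\theta^*)$ is within $C/\sqrt n$ of $\mathcal N(0,s^2)$. We conclude by $(a)$, since $r(C,k^{-1/2})\ge k^{-1/2}\ge n^{-1/2}$.
\end{Proof}

\section{Non-Osgood and ReLU activations}\label{s7}

We now show that Proposition~\ref{clt} cannot be extended beyond \eqref{osgood}, even with a standard convex loss and a fixed distribution on four points. A random initialization does not help, because training itself brings neurons to the singular point of the activation. The sampling noise then decides whether they leave it.

In this section $W$ is frozen, $d_{\rm in}=3$, $d_{\rm out}=1$, $\lambda=0$ and $k=n$. The learning rates have a fixed sum $\tau$ and satisfy $\bar\eta=o(n^{-1/2})$. We call $l(f,y)=h(f-y)$ a $\delta$-Huber loss if $h$ is even, $h(0)=0$, $|h'|\le1$, and $h'(u)={\rm sign}(u)$ for $|u|\ge\delta$. This includes the usual Huber loss, whose derivative is Lipschitz, and the absolute loss. For the ReLU we set $\sigma'(0):=0$.

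\begin{prop}\label{relu}
\begin{enumerate}[a)]
\item Suppose that \eqref{osgood} fails. Let $\sigma(0)=0$, $\sigma'(u)=\min(1,\omega(u_+))$, $d=2$ and $W=(1,-1)^\top$, and let $l$ be a $1$-Huber loss. There are $\rho$, $\tau$ and a nonempty open set of initial weights $V(0)$ on which
$$
\liminf_{n\to\infty}\sqrt n\,\E[\gen(V(T))]>0 .
$$
\item Let $\sigma(u)=u_+$, $W=d^{-1/2}(1,\ldots,1)^\top$, and let $V(0)$ have the He initialization. There are $c,\delta,\tau,d_0>0$ and a distribution $\rho$ supported in $\{|x|\le1,\ |y|\le1\}$ such that, for every $\delta$-Huber loss and every $d\ge d_0$,
$$
\liminf_{n\to\infty}\sqrt n\,\E[\gen(V(T))]\ge c .
$$
\end{enumerate}
\end{prop}

\begin{Proof}
Let $x_1=e_1$, $x_2=(e_1+e_2)/2$ and $x_3=(e_1+e_3)/2$. We give mass $p/10$ to $(x_1,y_1)$, mass $9p/10$ to $(x_3,-K)$, and mass $(1-p)/2$ to each of $(x_2,\pm K)$. We use the rescaled time $s=p\sum_{t'<t}\eta_{t'}\in[0,\beta]$, so that $\tau=\beta/p$. The numbers $y_1$, $K$, $\beta$ will not depend on $p$.

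Let $\Gamma_n\in\real^4$ be $\sqrt n$ times the difference between the empirical and true masses. Let $g_n/\sqrt n$ be the empirical mass of $(x_2,K)$ minus that of $(x_2,-K)$. By Skorokhod's representation we may assume that $\Gamma_n$ converges almost surely, with $g_n\to g\sim\mathcal N(0,1-p)$. We argue along such a sequence, with $g\ne0$, $V(0)$ fixed and $n$ large.

In both parts, the residuals at $x_2$ and $x_3$ stay in the region where $h$ is affine, and the four losses are bounded independently of $p$. Let $\Gamma_{n,1}$, $\Gamma_{n,3}$ be the components of $\Gamma_n$ at $x_1$, $x_3$. Since the four components sum to zero,
$$
\sqrt n\,\gen(V(T))=g_nf(x_2)+O(|\Gamma_{n,1}|+|\Gamma_{n,3}|),
$$
where $f$ is the trained network. We will show that every limit point of $f(x_2)$ with $g>0$ exceeds every limit point with $g<0$ by some $\gamma>0$ independent of $p$. The variables $\sqrt n\,\gen(V(T))$ are uniformly integrable, being bounded by a constant times $|\Gamma_n|$. Fatou's lemma then gives
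\begin{equation}\label{fatou}
\liminf_{n\to\infty}\sqrt n\,\E[\gen(V(T))\mid V(0)]\ge\gamma\sqrt{\frac{1-p}{2\pi}}-C\sqrt p\ge\frac\gamma4
\end{equation}
for small $p$. Below, $q:=h'(f(x_1)-y_1)$ at the current step, and a dot denotes an increment per unit of $s$. Numerical coefficients in the dynamics are understood up to factors $1+o(1)$.

\smallskip
\noindent $a)$ Let $A(a):=\int_0^adu/\sigma'(u)$ and $J:=A(1)<\infty$. Set $\beta:=50J+16$, $K:=2\beta+3$ and $y_1:=-\sigma(2\beta)$. Call the two neurons $v$ and $v'$, and let $a:=v\cdot x_1$, $b:=v'\cdot x_1$. The open set is defined by
$$
0<a<1,\quad 10J+2<2\beta-b<10J+3,\quad
v\cdot x_2,\ -v\cdot x_3,\ -v'\cdot x_2,\ v'\cdot x_3\in(\beta+1,\beta+2).
$$
By induction, both neurons have speed less than $1$, each of the last four quantities stays in $(1,2\beta+2)$, $b$ stays above $1$, and
$$
\dot v=-\frac q{10}\sigma'(a)x_1+\frac{g_n}{p\sqrt n}x_2,\qquad
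\dot v'=\frac q{10}x_1+\frac9{10}x_3,\qquad
q=h'(\sigma(a)+2\beta-b).
$$
In particular $1/3<\dot b<1$, and $f(x_2)=a/2+{\rm const}+o(1)$.

Suppose $g<0$. Up to time $10J+1$ we have $q=1$, and $A(a)$ decreases at rate at least $1/10$ as long as $a$ remains positive. Hence $a$ becomes nonpositive. From then on $\sigma'(a)=0$ and the drift is negative, so $a\le0$ at the end.

Suppose $g>0$. The drift is positive, so $a\ge-\bar\eta$ at all times. After time $30J+15$ we have $b\ge2\beta+2$, hence $q=-1$ whenever $a\le1$. Since $\bar\eta=o(n^{-1/2})$, the drift brings $a$ above $\bar\eta$ within time $o(1)$. A step then at most doubles $a$, and thus at most doubles $\sigma'(a)$. So $A(a)$ increases at rate at least $1/20$ until $a\ge1$, which happens before time $\beta$. Afterwards $a\ge1-\bar\eta$. This proves \eqref{fatou} with $\gamma=1/2$.

\smallskip
\noindent $b)$ The vectors $u_j:=\sqrt d\,v_j$ are initially i.i.d.\ $\mathcal N(0,2I)$, and $f(x)=d^{-1}\sum_j(u_j\cdot x)_+$ has initial mean $|x|/\sqrt\pi$. Let $\beta$ be a small absolute constant, and set $\delta:=\beta^3$, $K:=1$ and $y_1:=1/\sqrt\pi-\delta-\beta/55$. By the law of large numbers, the following hold at time $0$ with probability tending to one as $d\to\infty$, for absolute constants $c_0,C_0>0$.
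\begin{enumerate}[(i)]
\item $\beta/60<f(x_1)-y_1-\delta<\beta/50$ and $f(x_2)<1/2$.
\item At least a third of the neurons satisfy $u\cdot x_1>\beta$ and $u\cdot x_3>\beta$. (This event has probability $3/8-O(\beta)$ for each neuron.)
\item A fraction at most $C_0\beta^2$ satisfy $|u\cdot x_1|\le\beta$ and $\min(|u\cdot x_2|,|u\cdot x_3|)\le\beta$.
\item A fraction at least $c_0\beta$ satisfy $0<u\cdot x_1<\beta/700$, $u\cdot x_2>\beta$ and $u\cdot x_3<-\beta$.
\end{enumerate}
Fix such an initialization. With ${\bf1}_i:={\bf1}_{\{u\cdot x_i>0\}}$, every neuron follows
$$
\dot u=-\frac q{10}{\bf1}_1x_1-\frac9{10}{\bf1}_3x_3+\frac{g_n}{p\sqrt n}{\bf1}_2x_2 ,
$$
at speed less than $1$. By the Arzel\`a--Ascoli theorem, it suffices to compare a limit trajectory $u^+$ obtained with $g>0$ and a limit trajectory $u^-$ obtained with $g<0$.

Along either one, (ii) shows that $f(x_1)$ decreases at a rate between $\frac13\cdot\frac9{20}-\frac1{10}=\frac1{20}$ and $1$. By (i), it reaches $y_1+\delta$ at a time $s_*\in[\beta/60,2\beta/5]$. Before $s_*$ we have $q=1$, and each limit neuron follows the subgradient flow of the convex function $\frac1{10}(u\cdot x_1)_++\frac9{10}(u\cdot x_3)_+$. Such a flow is unique and nonexpansive, so $u^+$ and $u^-$ have the same $s_*$ and agree up to that time. At time $s_*+40\delta\le\beta/2$ corresponding neurons differ by at most $80\delta$, and afterwards $q=-1$. We compare their contributions to $f(x_2)$ at time $\beta$, writing $a:=u\cdot x_1$.

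If $|a(0)|>\beta$, then ${\bf1}_1$ is constant. The motion is again a convex subgradient flow, and the final difference is $O(\delta)$. The neurons in (iii) change $f(x_2)$ by $O(\beta^3)$ in total. For the remaining ones, ${\bf1}_2$ and ${\bf1}_3$ are constant and only $a$ can differ. There are three cases.
\begin{itemize}
\item If ${\bf1}_2=0$, the neuron does not contribute.
\item If ${\bf1}_3=1$, then after time $s_*+40\delta$ the value $a$ decreases at speed $7/20$ above zero and $9/20$ below zero. The final difference is $O(\delta)$.
\item If ${\bf1}_2=1$ and ${\bf1}_3=0$, then $a^+=a^-=a(0)$ when $a(0)<0$. When $a(0)\ge0$, we argue as in part $(a)$. For $g>0$ we have $a\ge-\bar\eta$, and the drift makes $a$ positive within time $o(1)$ once $q=-1$. So $a^+$ then increases at the maximal speed $1/10$, which gives $a^+(\beta)\ge\max(\beta/20,\,a^-(\beta)-80\delta)$.
\end{itemize}
The neurons in (iv) belong to the last case. For $g<0$ they reach $a\le0$ before time $s_*$ and stay there, so $a^-(\beta)=0$. Altogether the two limit values of $f(x_2)$ differ by at least $c_0\beta^2/40-O(\beta^3)$. This is at least $\gamma:=c_0\beta^2/50$ for small $\beta$, and \eqref{fatou} holds on the event (i)--(iv).

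Finally, for any initialization, training changes each of the four losses by at most $\tau$. Hence $\sqrt n\,|\E[\gen(V(T))\mid V(0)]|\le2\tau$. Integrating over $V(0)$ with Fatou's lemma gives the result with $c=\gamma/8$ for large $d$.
\end{Proof}

With the usual Huber loss, part $(a)$ satisfies Assumption~\ref{A2} for some $B$. Thus Propositions~\ref{clt} and \ref{relu} together show that the centered normal approximation holds for all networks of modulus $\omega$ if and only if \eqref{osgood} holds. In the setting of part $(b)$ with the usual Huber loss, any $1$-Lipschitz activation with a Lipschitz derivative gives $\E[\gen(V(T))]=O(n^{-1})$ uniformly in $d$, by Proposition~\ref{upper}-$(a)$. Indeed, when $W$ is frozen the bounds on $\nabla_V\ell$ do not involve $V(0)$.

\end{document}
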